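# How much inertia can projection algorithms for bilevel pseudomonotone variational inequalities tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the two inertial projection algorithms of Tan, Qin and Yao for bilevel variational inequalities in real Hilbert spaces. The upper-level operator is Lipschitz continuous and strongly monotone. The lower-level operator is uniformly continuous and pseudomonotone, and satisfies a closedness condition that holds if it is monotone or sequentially weakly continuous. The known strong convergence theorem requires the inertial displacement to be $o(\varphi_n)$, where $\varphi_n$ is the upper-level step size. We prove that no bound on the displacement is needed when the inertial coefficients vary arbitrarily in an explicit closed interval $[0,\tau_*]$. For larger coefficients, a displacement $o(\sqrt{\varphi_n})$ suffices if their supremum is less than one, or if they are at most one and $\varphi_n$ varies slowly. For the projection and contraction algorithm with the usual truncation rule and power-law parameters, we prove that one of these conditions, or the original one, is necessary for convergence on all problems with all line-search parameters.

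**Keywords** Bilevel variational inequality · Inertial method · Projection and contraction method · Subgradient extragradient method · Pseudomonotone mapping

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $M,S:\mathcal H\to\mathcal H$. The mapping $M$ is *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$. The mapping $S$ is *$\alpha$-strongly monotone*, with $\alpha>0$, if $\langle Sx-Sy,x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y$. Let $\Omega$ be the solution set of the problem

$$\text{find } y^*\in C \text{ such that } \langle My^*,z-y^*\rangle\ge0\quad\forall z\in C. \tag{VIP}$$

The bilevel problem selects one of these solutions:

$$\text{find } x^\dagger\in\Omega \text{ such that } \langle Sx^\dagger,y-x^\dagger\rangle\ge0\quad\forall y\in\Omega. \tag{BVIP}$$

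A standard approach follows each step of a method for (VIP) by Yamada's hybrid steepest descent step [2]. The lower-level step may be a projection and contraction step [3] or a subgradient extragradient step [4, 5], as in Thong and Hieu [6]. Tan, Qin and Yao [1] added inertia and an Armijo search. Both of their algorithms have the form

$$u_n=x_n+\tau_n(x_n-x_{n-1}),\qquad z_n=\text{lower-level step from }u_n,\qquad x_{n+1}=z_n-\varphi_n\gamma Sz_n,$$

where $\varphi_n\to0$, $\sum\varphi_n=\infty$, and, for given $\tau>0$ and $\varepsilon_n>0$,

$$\tau_n=\min\Big\{\tau,\frac{\varepsilon_n}{\|x_n-x_{n-1}\|}\Big\}\qquad(\tau_n=\tau\text{ if }x_n=x_{n-1}). \tag{1.1}$$

They proved strong convergence when $M$ is Lipschitz continuous, pseudomonotone and sequentially weakly continuous, $S$ is Lipschitz continuous and strongly monotone, and

$$\varepsilon_n=o(\varphi_n). \tag{1.2}$$

Later work weakened the assumptions on $M$ and kept (1.2); see, e.g., [7]. Under (1.2) the inertial displacement is negligible compared with the vanishing step size, and the proofs treat it as an error term.

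Less restrictive rules are known for related methods. Alvarez and Attouch [8] proved weak convergence of the inertial proximal method in two situations: when $\tau_n$ is nondecreasing with $\sup\tau_n<1/3$, and when $\sup\tau_n<1$ and $\sum\tau_n\|x_n-x_{n-1}\|^2<\infty$. For a constant coefficient $\tau$ and a relaxation parameter $\theta$, the first condition becomes

$$\frac{\tau(1+\tau)}{(1-\tau)^2}<\frac{2-\theta}{\theta}; \tag{1.3}$$

see [9, 10], which also give conditions for variable coefficients. Dong et al. [11] obtained weak convergence of an inertial projection and contraction method. Maingé [12] and Shehu, Li and Dong [13] obtained strong convergence of regularized inertial schemes with small nondecreasing coefficients. For monotone bilevel problems, recent inertial methods come with gap or residual estimates [14, 15]; the method of [15] uses correction terms and a geometric assumption on the lower level.

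Here we keep the iterations of [1] and ask what is really needed in place of (1.2). Under Assumptions (C1)–(C4) of Section 3, which are implied by those of [1], we prove the following.

1. Strong convergence holds for *every* sequence $\tau_n\in[0,\tau_*]$, where $\tau_*$ is given by (3.2). For the projection and contraction step, $\tau_*$ gives equality in (1.3). The coefficients need not be truncated or monotone, and the endpoint is allowed.
2. If $\tau<1$, then (1.2) can be replaced by $\varepsilon_n=o(\sqrt{\varphi_n})$. The same holds for $\tau=1$ if $\varphi_n/\varphi_{n+1}=1+O(\sqrt{\varphi_n})$.
3. Let $\varphi_n=(n+1)^{-a}$ with $0<a\le1$, and let $\varepsilon_n=\varepsilon(n+1)^{-b}$. The projection and contraction algorithm with rule (1.1) converges for all problems, starting points and line-search parameters exactly in the following cases.

| Bound on the inertial coefficients | Necessary and sufficient condition |
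|---|---|
| $0<\tau\le\tau_*$ | none |
| $\tau_*<\tau\le1$ | $b>a/2$ |
| $\tau>1$ | $b>a$ |

The constant in (1.3) is not new, and it is well known that rotations can destabilize inertial methods. To our knowledge, the three statements above are new.

Section 2 collects auxiliary facts. Section 3 proves the convergence theorem, and Section 4 gives the examples that establish necessity. Section 5 treats optimal control problems, and Section 6 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $[t]_+=\max\{t,0\}$. The metric projection $P_C$ satisfies

$$\langle x-P_Cx,y-P_Cx\rangle\le0\qquad\forall x\in\mathcal H,\ y\in C. \tag{2.1}$$

**Lemma 2.1** ([16]) *If $M$ is continuous and pseudomonotone, then a point $y\in C$ belongs to $\Omega$ if and only if $\langle Mx,x-y\rangle\ge0$ for all $x\in C$. In particular, $\Omega$ is closed and convex.*

**Lemma 2.2** (cf. [17]) *For $u,g\in\mathcal H$, the function $\vartheta\mapsto\|u-P_C(u-\vartheta g)\|/\vartheta$ is nonincreasing on $(0,\infty)$.*

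*Proof* Let $e=u-P_C(u-\vartheta g)$, and define $e'$ likewise for $\vartheta'>\vartheta$. Two applications of (2.1) give $\langle e/\vartheta-e'/\vartheta',e-e'\rangle\le0$. Hence $(\|e\|-\|e'\|)(\|e\|/\vartheta-\|e'\|/\vartheta')\le0$. If the second factor were negative, the first would be negative too, which is impossible. ∎

In the next two lemmas, $W_n\ge0$, $c>0$, $\varphi_n>0$, $\varphi_n\to0$ and $\sum\varphi_n=\infty$.

**Lemma 2.3** ([18]) *If $W_{n+1}\le(1-c\varphi_n)W_n+o(\varphi_n)+e_n$ for large $n$, where $e_n\ge0$ and $\sum e_n<\infty$, then $W_n\to0$.*

**Lemma 2.4** *If $\eta>0$ and $W_{n+1}\le\max\{\eta,W_n-c\varphi_n\}$ for large $n$, then $W_n\le\eta$ for large $n$.*

*Proof* Since $\sum\varphi_n=\infty$, the inequality $W_n>\eta$ cannot hold for all large $n$. For large $n$, $W_n\le\eta$ implies $W_{n+1}\le\eta$. ∎

## 3 Main results

We use the following assumptions.

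- **(C1)** $C$ is nonempty, closed and convex, and $\Omega\ne\emptyset$.
- **(C2)** $M$ is uniformly continuous and pseudomonotone on $\mathcal H$. Moreover, if $y_k\in C$, $y_k\rightharpoonup y$ and $My_k\to0$, then $y\in\Omega$.
- **(C3)** $S$ is $L_S$-Lipschitz continuous and $\alpha$-strongly monotone.
- **(C4)** $\varphi_n\in(0,1)$, $\varphi_n\to0$ and $\sum\varphi_n=\infty$.

The last condition in (C2) holds if $M$ is sequentially weakly continuous on $C$, because then $My=0$. By Lemma 2.1, it also holds if $M$ is monotone. Under (C1)–(C3), problem (BVIP) has a unique solution $x^\dagger$.

### 3.1 The algorithm and its basic estimates

**Algorithm 3.1**

**Initialization.** Choose $\delta>0$, $\zeta,\mu\in(0,1)$, $\theta\in(0,2)$, points $x_0,x_1\in\mathcal H$, and one of the variants (PC) and (SE).

**Step 1.** Choose $\tau_n\ge0$ and set $u_n=x_n+\tau_n(x_n-x_{n-1})$.

**Step 2.** Let $\vartheta_n$ be the largest number in $\{\delta,\delta\zeta,\delta\zeta^2,\dots\}$ for which $y_n=P_C(u_n-\vartheta_nMu_n)$ satisfies
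$$\vartheta_n\|Mu_n-My_n\|\le\mu\|u_n-y_n\|.$$

**Step 3.** If $y_n=u_n$, set $z_n=u_n$. Otherwise put
$$c_n=u_n-y_n-\vartheta_n(Mu_n-My_n),\qquad \chi_n=(1-\mu)\frac{\|u_n-y_n\|^2}{\|c_n\|^2},\tag{3.1}$$
and compute
$$z_n=u_n-\theta\chi_nc_n\tag{PC}$$
or
$$z_n=P_{T_n}(u_n-\theta\vartheta_n\chi_nMy_n),\qquad T_n=\{x:\langle u_n-\vartheta_nMu_n-y_n,x-y_n\rangle\le0\}.\tag{SE}$$

**Step 4.** Set $x_{n+1}=z_n-\varphi_nSz_n$, increase $n$ and return to Step 1.

**Remark 3.1**

(i) With rule (1.1), the variants (SE) and (PC) are Algorithms 3.1 and 3.2 of [1]. The factor $\gamma$ has been absorbed into $S$, so any $\gamma>0$ is covered. We do not stop when $y_n=u_n$, since a solution of (VIP) need not solve (BVIP).

(ii) Everything in this section also holds for the *classical coefficient* $\chi_n=\langle u_n-y_n,c_n\rangle/\|c_n\|^2$ of [3, 5, 6, 11]. The proofs cover both choices.

Define

$$\nu=\begin{cases}(2-\theta)/\theta&\text{for (PC)},\\ (2-\theta)/2&\text{for (SE)},\end{cases}\qquad\tau_*=\frac{\sqrt{1+8\nu}-1}{\sqrt{1+8\nu}+3}.\tag{3.2}$$

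Thus $\tau_*(1+\tau_*)=\nu(1-\tau_*)^2$. For $\theta=1$, this gives $\tau_*=1/3$ for (PC) and $\tau_*=\sqrt5-2$ for (SE).

The first two lemmas are variants of standard facts; compare [1, 5] and Vuong's argument in [19].

**Lemma 3.1** *Under (C1) and (C2), the algorithm is well defined, and there is a constant $K$ such that, for all $n$ and all $x^*\in\Omega$,*
$$\|z_n-x^*\|^2\le\|u_n-x^*\|^2-\nu\|u_n-z_n\|^2,\qquad\|u_n-y_n\|\le K\|u_n-z_n\|.$$

*Proof* We omit the index $n$ and write $y(\vartheta)=P_C(u-\vartheta Mu)$. If $u\notin C$, the left side of the test in Step 2 tends to zero with $\vartheta$, while the right side is at least $\mu\operatorname{dist}(u,C)>0$. If $y(\delta)=u$, the test holds at once. In the remaining case, $\|Mu-My(\vartheta)\|\to0$, while $\|u-y(\vartheta)\|/\vartheta\ge\|u-y(\delta)\|/\delta>0$ by Lemma 2.2. So the search terminates.

Assume $r:=u-y\ne0$, since otherwise there is nothing to prove. Step 2 gives $\langle c,r\rangle\ge(1-\mu)\|r\|^2$ and $\|c\|\le(1+\mu)\|r\|$. Hence $c\ne0$, and $h:=\theta\chi c$ satisfies
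$$\langle h,r\rangle\ge\frac{\|h\|^2}{\theta},\qquad\theta\frac{1-\mu}{1+\mu}\|r\|\le\|h\|\le\theta\|r\|.\tag{3.3}$$
We also have $c=(u-\vartheta Mu-y)+\vartheta My$ and $\langle My,y-x^*\rangle\ge0$.

For (PC), these facts and (2.1) give $\langle c,y-x^*\rangle\ge0$, and so $\langle h,u-x^*\rangle\ge\|h\|^2/\theta$. Since $z=u-h$, both assertions follow.

For (SE), put $j=u-z$, so that $z-y=r-j$. Since $z\in T$,
$$\theta\vartheta\chi\langle My,z-y\rangle\ge\langle h,r-j\rangle.$$
For $x\in C\subset T$, (2.1) gives $\langle j,z-x\rangle\ge\theta\vartheta\chi\langle My,z-x\rangle$. Taking $x=x^*$ yields
$$\langle j,z-x^*\rangle\ge\langle h,r-j\rangle\ge\frac{\|h\|^2}{\theta}-\|h\|\|j\|\ge-\frac\theta4\|j\|^2.$$
The first assertion follows because $\|u-x^*\|^2-\|z-x^*\|^2=\|j\|^2+2\langle j,z-x^*\rangle$. Taking $x=y$ yields $\langle j,r-j\rangle\ge\langle h,r-j\rangle$, and so $\langle h,r\rangle\le\|j\|(\|r\|+\|h\|)$. With (3.3), this gives the second assertion. ∎

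**Lemma 3.2** *Assume (C1) and (C2). If $u_n\rightharpoonup\bar x$ and $u_n-z_n\to0$ along a subsequence, then $\bar x\in\Omega$.*

*Proof* We work along the subsequence. Put $\vartheta_n'=\min\{\delta,\vartheta_n/\zeta\}$ and $y_n'=P_C(u_n-\vartheta_n'Mu_n)$. Lemmas 2.2 and 3.1 give $\|u_n-y_n'\|\le\|u_n-y_n\|/\zeta\to0$. Hence $Mu_n-My_n'\to0$ and $y_n'\rightharpoonup\bar x\in C$.

Either $\vartheta_n'=\delta$, or $\vartheta'_n$ fails the test in Step 2. In both cases $\|u_n-y_n'\|/\vartheta_n'\to0$. By (2.1),
$$\liminf\langle My_n',x-y_n'\rangle\ge0\qquad\forall x\in C.$$

If $\liminf\|My_n'\|=0$, then (C2) gives $\bar x\in\Omega$. Otherwise, fix $x\in C$ and set, for large $n$,
$$x_n'=x+[\langle My_n',y_n'-x\rangle]_+\frac{My_n'}{\|My_n'\|^2}.$$
Then $x_n'\to x$ and $\langle My_n',x_n'-y_n'\rangle\ge0$. Pseudomonotonicity gives $\langle Mx_n',x_n'-y_n'\rangle\ge0$, and in the limit $\langle Mx,x-\bar x\rangle\ge0$. Lemma 2.1 completes the proof. ∎

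In the remaining proofs of this section we translate the problem so that $x^\dagger=0$. We write
$$v_n=x_n-x_{n-1},\quad m_n=\tau_nv_n,\quad d_n=u_n-x_{n+1},\quad g_n=2\langle Sz_n,x_{n+1}-\nu d_n\rangle.$$
Note that $v_{n+1}=m_n-d_n$. The next lemma makes no assumption on $\tau_n$ and does not require bounded iterates.

**Lemma 3.3** *Under (C1)–(C4), the following statements hold.*

(i) *There is $Q>0$ such that $|g_n|\le Q(1+\|u_n\|)(\|u_n\|+\varphi_n)$. Moreover,*
$$\|x_{n+1}\|^2\le\|u_n\|^2-\nu\|d_n\|^2-\varphi_ng_n.\tag{3.4}$$

(ii) *For every $\eta>0$ there is $\kappa>0$ such that $g_n\ge\alpha\|u_n\|^2$ for all large $n$ with $\|u_n\|^2\ge\eta$ and $\|d_n\|\le\kappa\|u_n\|$.*

(iii) *There are $\beta_n\ge0$ with $\beta_n\to0$ such that*
$$\|x_{n+1}\|^2\le(1-\alpha\varphi_n)\|u_n\|^2-\frac\nu2\|d_n\|^2+\varphi_n\beta_n.\tag{3.5}$$

*Proof* (i) Lemma 3.1 gives $\|z_n\|\le\|u_n\|$, and so $\|Sz_n\|\le\|S0\|+L_S\|u_n\|$. Thus $\|x_{n+1}\|$ and $\|d_n\|$ are $O(\|u_n\|+\varphi_n)$, which bounds $g_n$. Inequality (3.4) follows from Lemma 3.1 and
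$$\|z_n\|^2\ge\|x_{n+1}\|^2+2\varphi_n\langle Sz_n,x_{n+1}\rangle,\qquad\|u_n-z_n\|^2\ge\|d_n\|^2-2\varphi_n\langle Sz_n,d_n\rangle.$$

(ii) If this fails, then along a subsequence $\|u_n\|^2\ge\eta$, $\|d_n\|=o(\|u_n\|)$ and $g_n<\alpha\|u_n\|^2$. Along it, $\|Sz_n\|=O(\|u_n\|)$ and $\|u_n-z_n\|=o(\|u_n\|)$. Strong monotonicity gives
$$g_n=2\langle Sz_n,z_n\rangle+o(\|u_n\|^2)\ge2\alpha\|u_n\|^2+2\langle S0,u_n\rangle+o(\|u_n\|^2).$$
After passing to a further subsequence, either $\|u_n\|\to\infty$ or $u_n\rightharpoonup\bar x$. In the first case, $\langle S0,u_n\rangle=o(\|u_n\|^2)$. In the second, $\bar x\in\Omega$ by Lemma 3.2, so $\langle S0,u_n\rangle\to\langle S0,\bar x\rangle\ge0$. In both cases $\liminf g_n/\|u_n\|^2\ge2\alpha$, a contradiction.

(iii) By (3.4), inequality (3.5) holds with
$$\beta_n=\Big[\alpha\|u_n\|^2-g_n-\frac{\nu\|d_n\|^2}{2\varphi_n}\Big]_+.$$
Fix $\eta\in(0,1)$ and take $\kappa$ from (ii). For large $n$ with $\|u_n\|^2\ge\eta$ we have $\beta_n=0$. This follows from (ii) if $\|d_n\|\le\kappa\|u_n\|$, and from $|g_n|=O(\|u_n\|^2)$ and $\varphi_n\to0$ otherwise. If $\|u_n\|^2<\eta$, then $\beta_n\le\alpha\eta+2Q(\sqrt\eta+\varphi_n)$. Since $\eta$ is arbitrary, $\beta_n\to0$. ∎

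### 3.2 Strong convergence

**Theorem 3.1** *Assume (C1)–(C4). Each variant of Algorithm 3.1 converges in norm to the solution of (BVIP) under any one of the following conditions.*

(a) *$\tau_n\le\tau_*$ for all $n$.*

(b) *$\sup_n\tau_n<1$ and $\tau_n^2\|x_n-x_{n-1}\|^2\le o(\varphi_n)+e_n$, where $e_n\ge0$ and $\sum e_n<\infty$.*

(c) *$\tau_n\le1$ for all $n$, $\ \tau_n\|x_n-x_{n-1}\|=o(\sqrt{\varphi_n})$, and $\varphi_n/\varphi_{n+1}=1+O(\sqrt{\varphi_n})$.*

(d) *$\tau_n\|x_n-x_{n-1}\|=o(\varphi_n)$.*

Condition (d) is the one used in [1]. Condition (b) contains the summability condition of [8]. In every case, $\tau_n$ may depend on the iterates.

*Proof* Put $p_n=\|x_n\|^2$ and $\Delta_n=p_n-p_{n-1}$. We treat the four conditions in turn.

**Claim 1** *Condition (a) implies $p_n\to0$.*

Let $s=\tau_*/(1-\tau_*)$. Then $s(1+2s)=\nu$ and $\tau_*(1+s)=s$. Define
$$E_n(\sigma)=\|x_n+\sigma v_n\|^2+\sigma^2\|v_n\|^2,\qquad V_n=\max\{E_n(0),E_n(s)\},$$
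and choose $\sigma_n\in\{0,s\}$ with $V_n=E_n(\sigma_n)$. The function $E_n$ is quadratic with leading coefficient $2\|v_n\|^2$, so
$$V_n-E_n(\sigma)\ge2\sigma(s-\sigma)\|v_n\|^2\qquad(0\le\sigma\le s).\tag{3.6}$$
In particular, $\|x_n\|$, $\|u_n\|$ and $s\|v_n\|$ are at most $\sqrt{V_n}$, and $|g_n|\le2Q(1+V_n)$.

We have $x_{n+1}+\sigma v_{n+1}=u_n+\sigma m_n-(1+\sigma)d_n$ and $u_n+\sigma m_n=x_n+\tau_n(1+\sigma)v_n$. Expanding the squares gives the identity
$$\begin{aligned}E_{n+1}(\sigma)={}&E_n\big(\tau_n(1+\sigma)\big)-(1+2\sigma)\|m_n+\sigma d_n\|^2\\&-(1+\sigma)\Big(\|u_n\|^2-\|x_{n+1}\|^2-\sigma(1+2\sigma)\|d_n\|^2\Big).\end{aligned}$$
Put $\sigma_n'=\tau_n(1+\sigma_{n+1})\in[0,s]$ and
$$G_n=V_n-V_{n+1}-(1+\sigma_{n+1})\varphi_ng_n.$$
The identity with $\sigma=\sigma_{n+1}$, together with (3.4), yields
$$G_n\ge\big(V_n-E_n(\sigma_n')\big)+\|m_n+\sigma_{n+1}d_n\|^2+\big(\nu-\sigma_{n+1}(1+2\sigma_{n+1})\big)\|d_n\|^2.\tag{3.7}$$
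All three terms on the right are nonnegative. The last vanishes when $\sigma_{n+1}=s$, so we combine two consecutive steps. The sequence $W_n=V_n+\frac12G_{n-1}\ge p_n$ satisfies
$$W_{n+1}-W_n=-\tfrac12(G_n+G_{n-1})-(1+\sigma_{n+1})\varphi_ng_n.\tag{3.8}$$

Fix $\eta>0$. By Lemma 2.4, it suffices to prove that, for large $n$,
$$W_{n+1}\le\max\{\eta,\ W_n-\alpha\eta\varphi_n/2\}.\tag{3.9}$$
Suppose that (3.9) fails along a subsequence, and work along it. By (3.8), $G_n+G_{n-1}=o(1+V_n)$. Hence $V_{n+1}$ and $W_{n+1}$ both equal $V_n+o(1+V_n)$. As $W_{n+1}>\eta$, we get $\liminf V_n\ge\eta$. Put $\Lambda_n=\sqrt{V_n}$. Using also the definition of $G_{n-1}$ and the bound on $g_{n-1}$, we obtain
$$G_n+G_{n-1}=o(\Lambda_n^2),\qquad V_{n\pm1}=\Lambda_n^2+o(\Lambda_n^2).\tag{3.10}$$
In particular, $x_k$ and $v_k$ are $O(\Lambda_n)$ for $k=n-1,n,n+1$.

We show that $v_{n+1}=o(\Lambda_n)$. Let $k=n$ or $k=n-1$, and suppose that $\|v_{k+1}\|/\Lambda_n$ is bounded away from zero along a further subsequence. Then eventually $\sigma_{k+1}=s$, because for $\sigma_{k+1}=0$ inequality (3.7) makes both $m_k$ and $d_k$ of order $o(\Lambda_n)$. Now (3.7) gives $d_k=-m_k/s+o(\Lambda_n)$, and therefore
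$$v_{k+1}=m_k-d_k=\frac{\sigma_k'}{s}v_k+o(\Lambda_n).$$
Thus $\sigma_k'$ and $\|v_k\|/\Lambda_n$ are bounded away from zero. Since $V_k-E_k(\sigma_k')=o(\Lambda_n^2)$, inequality (3.6) forces $\sigma_k'\to s$. With (3.10), this gives
$$v_{k+1}=v_k+o(\Lambda_n),\qquad E_k(s)=\Lambda_n^2+o(\Lambda_n^2),\qquad E_{k+1}(s)=\Lambda_n^2+o(\Lambda_n^2).$$

If $v_{n+1}$ were not $o(\Lambda_n)$, we could apply this first with $k=n$ and then with $k=n-1$. Writing $\bar x_n=x_n+sv_n$, we would have
$$E_{n\pm1}(s)=\|\bar x_n\pm v_n\|^2+s^2\|v_n\|^2+o(\Lambda_n^2),$$
and hence
$$2\|v_n\|^2=E_{n+1}(s)+E_{n-1}(s)-2E_n(s)+o(\Lambda_n^2)=o(\Lambda_n^2).$$
This contradicts the lower bound on $\|v_n\|/\Lambda_n$.

So both $m_n-d_n$ and $m_n+\sigma_{n+1}d_n$ are $o(\Lambda_n)$, and thus $d_n=o(\Lambda_n)$. Moreover, $\|x_{n+1}\|^2=V_{n+1}+o(\Lambda_n^2)$, so $\|u_n\|/\Lambda_n\to1$. Lemma 3.3(ii), applied with $\eta/2$, gives $g_n\ge\alpha\eta/2$ for large $n$ in the subsequence. Then (3.8) implies (3.9), a contradiction.

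**Claim 2** *Condition (b) implies $p_n\to0$.*

Let $\tau=\sup\tau_n$, and now put $s=\tau/(1-\tau)$. We use the identity
$$\|u_n\|^2-p_n=\tau_n\Delta_n+\tau_n(1+\tau_n)\|v_n\|^2.\tag{3.11}$$
With (3.5), it gives $\Delta_{n+1}\le\tau[\Delta_n]_++R_n-N_n$, where
$$R_n=\|m_n\|\|v_n\|+\|m_n\|^2+\varphi_n\beta_n,\qquad N_n=\alpha\varphi_n\|u_n\|^2+\frac\nu2\|d_n\|^2.$$
Since $R_n,N_n\ge0$ and $(1+s)\tau=s$,
$$p_{n+1}+s[\Delta_{n+1}]_+\le p_n+s[\Delta_n]_++(1+s)R_n-N_n.$$
Put $W_n=p_n+s[\Delta_n]_++\frac\nu4\|v_n\|^2$. We have $\|v_{n+1}\|^2\le2\|m_n\|^2+2\|d_n\|^2$ and $(1+s)\|m_n\|\|v_n\|\le\frac\nu8\|v_n\|^2+O(\|m_n\|^2)$. Therefore
$$W_{n+1}\le W_n-\alpha\varphi_n\|u_n\|^2-\frac\nu8\|v_n\|^2+O(\|m_n\|^2)+o(\varphi_n).$$
Since $[\Delta_n]_+\le p_n\le2\|u_n\|^2+2\|v_n\|^2$, the two subtracted terms sum to at least $c\varphi_nW_n$ for some $c>0$ and all large $n$. Lemma 2.3 gives $W_n\to0$.

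**Claim 3** *Condition (c) implies $p_n\to0$.*

Define
$$A_n=\big[\|u_n\|^2-p_n\big]_+,\qquad F_n=\alpha\varphi_n\|u_n\|^2-\varphi_n\beta_n-\frac\nu2\|m_n\|^2-8\|m_{n+1}\|^2,\qquad B_n=[A_n-F_n]_+.$$
Then $A_n\le2\|m_n\|\|u_n\|$ and $F_n=\alpha\varphi_n\|u_n\|^2-o(\varphi_n)$. By (3.5) and $\|v_{n+1}\|^2\le2\|m_n\|^2+2\|d_n\|^2$,
$$\Delta_{n+1}+\frac\nu4\|v_{n+1}\|^2+8\|m_{n+1}\|^2\le A_n-F_n.\tag{3.12}$$

By (3.11), $A_{n+1}\le\tau_{n+1}\big[\Delta_{n+1}+2\|v_{n+1}\|^2\big]_+$. If $\tau_{n+1}\ge1/2$, then $\|v_{n+1}\|\le2\|m_{n+1}\|$, and (3.12) gives $A_{n+1}\le B_n$. If $\tau_{n+1}<1/2$, then $A_{n+1}\le\frac12B_n+2\|m_{n+1}\|\|v_{n+1}\|$. In both cases,
$$A_{n+1}^2\le B_n^2+8\|m_{n+1}\|^2\|v_{n+1}\|^2.\tag{3.13}$$

Fix $\eta>0$, and put $c=\alpha\eta/2$ and
$$W_n=p_n+\frac{A_n^2}{c\varphi_n}.$$
Let $n$ be large. If $\|u_n\|^2<\eta$, then $p_{n+1}\le\eta+o(1)$ by (3.5). So $\|u_{n+1}\|$ is bounded over these indices, $A_{n+1}^2=o(\varphi_{n+1})$, and $W_{n+1}\le2\eta$.

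If $\|u_n\|^2\ge\eta$, then $F_n\ge\frac\alpha2\varphi_n\|u_n\|^2\ge c\varphi_n$. Hence $B_n\le A_n$, and
$$\Big|\frac{\varphi_n}{\varphi_{n+1}}-1\Big|B_n\le O(\sqrt{\varphi_n})\,\|m_n\|\|u_n\|=o(\varphi_n)\|u_n\|\le F_n.$$
Also $8\|m_{n+1}\|^2/(c\varphi_{n+1})\le\nu/4$. Thus (3.12) and (3.13) give
$$W_{n+1}-W_n\le A_n-F_n+\frac{B_n^2+B_nF_n-A_n^2}{c\varphi_n}.$$
If $B_n>0$, then $A_n=B_n+F_n$, and the right side equals $B_n-F_n(B_n+F_n)/(c\varphi_n)\le-c\varphi_n$. If $B_n=0$, the right side is at most $c\varphi_n/4-F_n\le-\frac34c\varphi_n$.

We have shown that $W_{n+1}\le\max\{2\eta,W_n-\frac34c\varphi_n\}$ for large $n$. Lemma 2.4 gives $\limsup p_n\le2\eta$, and $\eta$ is arbitrary.

**Claim 4** *Condition (d) implies $p_n\to0$.*

We have $\|u_n\|^2\le p_n+\|m_n\|(1+p_n)+\|m_n\|^2$. Hence (3.5) gives $p_{n+1}\le(1-\alpha\varphi_n/2)p_n+o(\varphi_n)$ for large $n$, and Lemma 2.3 applies. ∎

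Taking $S=I-f$ gives a result for (VIP) that extends Corollaries 3.1 and 3.2 of [1].

**Corollary 3.1** *Assume (C1), (C2) and (C4), and let $f:\mathcal H\to\mathcal H$ be a $\rho$-contraction with $\rho\in[0,1)$. Replace Step 4 by $x_{n+1}=(1-\varphi_n)z_n+\varphi_nf(z_n)$. Under any one of (a)–(d), the iterates converge in norm to the unique point $x^\dagger$ with $x^\dagger=P_\Omega f(x^\dagger)$.*

## 4 Examples showing sharpness

Throughout this section, (C4) holds and $\tau_n$ is given by (1.1). In both examples $C=\mathcal H$ is finite-dimensional, and $M$ is monotone and Lipschitz continuous. The problems therefore also satisfy the assumptions of [1]. Since $C=\mathcal H$, the variants (PC) and (SE) coincide.

The first example shows that $o(\sqrt{\varphi_n})$ cannot be replaced by $O(\sqrt{\varphi_n})$. Inertia sustains a rotation around $\Omega$, and this rotation produces a drift along $\Omega$ proportional to its squared amplitude.

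**Example 1** *Let $\lambda=\theta(1-\mu)$ for the coefficient (3.1), and let $\lambda=\theta$ for the classical coefficient. Suppose that*
$$0<\tau\le1,\qquad\tau(1+\tau)>\frac{2-\lambda}{\lambda}(1-\tau)^2,\qquad\frac{\varepsilon_{n+1}}{\varepsilon_n}\to1,\qquad\liminf\frac{\varepsilon_n^2}{\varphi_n}>0.\tag{4.1}$$
*Then there are a problem in $\mathbb R^3$ and starting points for which $x_n\not\to x^\dagger$.*

*Proof* Write $x=(w,t)\in\mathbb C\times\mathbb R=\mathbb R^3$. Let $e=(0,1)$, and let $B$ be the closed unit ball. For a small $\omega\in(0,\mu/2]$, define
$$N(x)=(-i\omega w,0)+\omega^3\big(P_B(x+2e)-e\big),\qquad M=N/\delta,\qquad Sx=\omega^2x.$$
The mapping $N$ is monotone and $2\omega$-Lipschitz, and $N(0)=0$. Thus $x^\dagger=0$, $\vartheta_n=\delta$, and
$$y_n=u_n-N(u_n),\qquad z_n=u_n-\theta\chi_nN(y_n).$$
Take $x_0=x_1=(1,0)$. Write $x_n=(w_n,t_n)$, and let $\hat u_n$ be the complex component of $u_n$.

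*Step 1: an invariant disc.* The complex component of $N(x)$ is $(-i\omega+\omega^3/\rho)w$, where $\rho=\max\{1,\|x+2e\|\}$. As long as $\hat u_n\ne0$, the bound $\|N(u_n)-N(y_n)\|\le2\omega\|N(u_n)\|$ gives $\theta\chi_n=\lambda+O(\omega)$. Consequently
$$w_{n+1}=\frac{\hat u_n}{1-\xi_n},\qquad\xi_n=i\lambda\omega+O(\omega^2),$$
uniformly in $n$. The ratios $\psi_n=(w_n-w_{n-1})/w_n$ then satisfy
$$\hat u_n=(1+\tau_n\psi_n)w_n,\qquad\psi_{n+1}=\Psi_{\xi_n}(\tau_n\psi_n),\qquad\Psi_\xi(\psi):=\frac{\psi+\xi}{1+\psi}.$$

Put $a_0=(1+i)/2$, and let $D=\{\psi:|\psi|^2\le\operatorname{Re}(\bar a_0\psi)\}$ be the closed disc with diameter $[0,a_0]$. For $\psi\in D$ and $\xi=i\lambda\omega+O(\omega^2)$,
$$\begin{aligned}|1+\psi|^2\Big(\operatorname{Re}\big(\bar a_0\Psi_\xi(\psi)\big)-|\Psi_\xi(\psi)|^2\Big)&\ge\tfrac12|\psi|^2+\operatorname{Re}(\bar a_0\xi)-3|\psi||\xi|-|\xi|^2\\&\ge\operatorname{Re}(\bar a_0\xi)-\tfrac{11}2|\xi|^2=\tfrac12\lambda\omega+O(\omega^2).\end{aligned}$$
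So, for small $\omega$, $\Psi_\xi$ maps $D$ into its interior. We have $\psi_1=0$, $\tau_nD\subset D$ and $|\psi|\le1/\sqrt2$ on $D$. Induction gives $\psi_n\in D$, $w_n\ne0$ and $\hat u_n\ne0$ for all $n$.

*Step 2: instability of the limiting recursion.* Suppose, for a contradiction, that $x_n\to0$. Then $u_n,y_n,z_n\to0$. Put $q=-i\omega+\omega^3/2$. As $x\to0$,
$$N(w,t)=\Big((q+o(1))w,\ -\omega^3\big(\tfrac18+o(1)\big)|w|^2\Big).\tag{4.2}$$
Thus $\theta\chi_n$ tends to $\lambda/|1-q|^2$ for the coefficient (3.1), and to $\lambda\operatorname{Re}(1-q)/|1-q|^2$ for the classical one. Both limits are $\lambda+O(\omega^2)$. Hence $\xi_n$ tends to a number $\xi$ that does not depend on the orbit and satisfies
$$\frac1{1-\xi}=1-\big(\lambda+O(\omega^2)\big)q(1-q),\qquad\text{so that}\qquad\xi=i\lambda\omega+\lambda(\lambda-1)\omega^2+O(\omega^3).$$

The map $\psi\mapsto\Psi_\xi(\tau\psi)$ sends $D$ into a compact subset of its interior. By the Schwarz–Pick lemma, its iterates converge uniformly on $D$ to a fixed point $\psi_*\in D$. This point solves $\tau\psi^2+(1-\tau)\psi=\xi$.

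If $\tau<1$, the root near $-(1-\tau)/\tau$ lies outside $D$ for small $\omega$. Therefore $\psi_*=\xi/(1-\tau)-\tau\xi^2/(1-\tau)^3+O(\omega^3)$, and
$$1-|1-\psi_*|^2=\frac{\lambda^2\omega^2}{1-\tau}\left(\frac{\tau(1+\tau)}{(1-\tau)^2}-\frac{2-\lambda}\lambda\right)+O(\omega^3).$$
If $\tau=1$, the root in $D$ is $\psi_*=\sqrt{\lambda\omega}\,e^{i\pi/4}(1+O(\omega))$. By (4.1), in both cases we can fix $\omega$ at the outset so small that $|1-\psi_*|<1$.

*Step 3: the numbers $\ell_n=|w_n|/\varepsilon_n$ are bounded away from zero.* By (4.1), $\varphi_n=o(\varepsilon_n)$. By (4.2), there is a constant $Q_1$ with $\|x_{n+1}-x_n\|\le\varepsilon_n+Q_1|w_n|+o(\varepsilon_n)$. Since $\varepsilon_{n+1}/\varepsilon_n\to1$ and $\tau\le1$, rule (1.1) gives
$$\tau\ge\tau_{n+1}\ge\tau-Q_1\ell_n-o(1).\tag{4.3}$$

Choose $\varrho>1$ and an open neighborhood $U$ of $\psi_*$ on which $|1-\psi|\le\varrho^{-2}$. Choose $J$ so that the $J$th iterate of the limiting map sends $D$ into $U$. By compactness, the same holds for any composition of $J$ maps whose parameters are sufficiently close to $(\tau,\xi)$.

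Now $|w_{n+1}|=|w_n|/|1-\psi_{n+1}|$. By (4.3), there is therefore $\kappa>0$ such that, for large $n$,
$$\ell_{n-J},\dots,\ell_{n-1}\le\kappa\quad\Longrightarrow\quad\ell_{n+1}\ge\varrho\,\ell_n.$$
It follows that $\ell_n>\kappa$ infinitely often. Also $\ell_{n+1}\ge\ell_n/2$ for all large $n$, since $|1-\psi|\le1+1/\sqrt2$ on $D$. Between two visits above $\kappa$, the sequence can decrease only during the first $J+1$ steps. Hence $\liminf\ell_n\ge2^{-J-1}\kappa$.

*Step 4: the drift.* By Step 3 and (4.1), $\liminf|\hat u_n|^2/\varphi_n>0$. The real component of (4.2), together with $z_n\to0$, gives $c>0$ such that, for large $n$,
$$t_{n+1}-t_n\ge\tau_n(t_n-t_{n-1})+c\varphi_n.$$
Since $\tau_n\le1$, a negative increment increases by at least $c\varphi_n$ in one step. As $\sum\varphi_n=\infty$, some late increment is nonnegative. From then on $t_{n+1}-t_n\ge c\varphi_n$, so $t_n\to\infty$. This contradicts $x_n\to0$. ∎

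The second example shows that, for $\tau>1$, condition (1.2) cannot be replaced by $\varepsilon_n=O(\varphi_n)$.

**Example 2** *Suppose that $\tau>1$, $\varphi_{n+1}/\varphi_n\to1$ and $\liminf\varepsilon_n/\varphi_n>0$. Take $\mathcal H=C=\mathbb R$, $M=0$ and $S=I$. Then $x_n\not\to x^\dagger=0$ whenever $(x_0,x_1)\ne(0,0)$.*

*Proof* Here $x_{n+1}=(1-\varphi_n)u_n$ and $v_{n+1}=m_n-\varphi_nu_n$. If $x_n=x_{n+1}=0$, then $m_n=0$ and hence $x_{n-1}=0$. So two consecutive iterates never both vanish.

Suppose that $x_n\to0$. Then there are arbitrarily large $n$ with $|x_n|<|x_{n-1}|$. Fix one, large enough for the estimates below. By symmetry we may assume $x_{n-1}<0$, so that $v_n>0$ and $x_n<v_n$.

Let $c>0$ satisfy $\varepsilon_k\ge c\varphi_k$ for all $k$. Put $\tau'=(1+\tau)/2$ and $K_1=\tau'/(\tau'-1)>1$. If $k\ge n$, $0<\tau v_k<c\varphi_k$ and $x_k\le K_1v_k$, then $\tau_k=\tau$ and
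$$v_{k+1}\ge\big(\tau-(K_1+\tau)\varphi_k\big)v_k\ge\tau'v_k,\qquad x_{k+1}\le(K_1/\tau'+1)v_{k+1}=K_1v_{k+1}.$$
So $v_k$ grows geometrically until $\tau v_k\ge c\varphi_k$. At such an index $m_k\ge c\varphi_k$, and therefore
$$\tau v_{k+1}\ge\tau(c-|u_k|)\varphi_k\ge c\varphi_{k+1}.$$
Thus $\tau v_k\ge c\varphi_k$ for all later $k$. This gives $x_k\to\infty$, a contradiction. ∎

**Theorem 4.1** *Let $\theta\in(0,2)$ and $\tau>0$. Let $\varphi_n=(n+1)^{-a}$ and $\varepsilon_n=\varepsilon(n+1)^{-b}$, where $0<a\le1$, $b\in\mathbb R$ and $\varepsilon>0$. For variant (PC) with rule (1.1), the following statements are equivalent.*

(i) *The iterates converge in norm to $x^\dagger$ for every problem satisfying (C1)–(C3), all starting points, and all line-search parameters $\delta,\zeta,\mu$.*

(ii) *Either $\tau\le\tau_*$, or $\tau\le1$ and $b>a/2$, or $b>a$.*

*With the classical coefficient, the equivalence also holds for each fixed choice of $\delta,\zeta,\mu$.*

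*Proof* We have $\varphi_n/\varphi_{n+1}=1+O(1/n)=1+O(\sqrt{\varphi_n})$. So (ii) implies (i), by parts (a), (c) and (d) of Theorem 3.1.

If (ii) fails, there are two cases. When $\tau>1$ and $b\le a$, Example 2 applies. When $\tau_*<\tau\le1$ and $b\le a/2$, condition (4.1) holds with $\lambda=\theta$. It then also holds with $\lambda=\theta(1-\mu)$ for small $\mu$, and Example 1 applies. ∎

**Remark 4.1** The same proof gives the equivalence for (SE), except when $\tau$ is above the (SE) value of $\tau_*$ and at most the (PC) value. In that interval we have not determined whether truncation is needed. For (PC) with coefficient (3.1) and a *fixed* $\mu$, the same question remains open for those $\tau\in(\tau_*,1)$ that violate the second condition in (4.1).

## 5 Applications to optimal control problems

Consider the setting of [1, Section 5]. One minimizes $\Phi(x(T))$ subject to
$$\dot x(t)=Q(t)x(t)+W(t)p(t),\qquad x(0)=x^0,$$
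where $Q$ and $W$ are continuous matrix functions. The control $p$ belongs to a nonempty set
$$C=\{p\in L_2([0,T],\mathbb R^m):p_i^-\le p_i(t)\le p_i^+\ \text{a.e.},\ i=1,\dots,m\}$$
with finite bounds. Assume that $\Phi$ is convex with a Lipschitz continuous gradient.

The terminal state has the form $x(T)=\mathcal Ap+\bar x$, where $\mathcal A$ is bounded and linear. Hence $Mp=\mathcal A^*\nabla\Phi(\mathcal Ap+\bar x)$ is monotone and Lipschitz continuous. The set $\Omega$ consists of the optimal controls, and it is nonempty because $C$ is weakly compact. With $S=I$, Theorem 3.1 gives the following.

**Corollary 5.1** *Under (C4) and any one of (a)–(d), both variants converge in $L_2$ to the optimal control of least norm.*

The control experiments in [1] use $\theta=1.5$ and $\tau=10^{-2}$. For this $\theta$, formula (3.2) gives $\tau_*=(\sqrt{33}-5)/4\approx0.186$ for (PC) and $\tau_*=2/\sqrt3-1\approx0.155$ for (SE). By Corollary 3.1, those iterations remain convergent with no truncation, even with an inertial coefficient fifteen times larger.

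## 6 Conclusions

Under (C1)–(C4), the algorithms of [1] converge strongly for arbitrary inertial coefficients in $[0,\tau_*]$. For larger coefficients, a displacement $o(\sqrt{\varphi_n})$ suffices when their supremum is below one, and also when they are at most one and the step sizes vary slowly. For the projection and contraction algorithm with rule (1.1) and power-law parameters, Theorem 4.1 gives the exact range in which convergence holds for all problems and line-search parameters. The two intervals in Remark 4.1 remain open. The results concern convergence only, and we claim no improvement in rate.

## References

1. Tan, B., Qin, X., Yao, J.-C.: Two modified inertial projection algorithms for bilevel pseudomonotone variational inequalities with applications to optimal control problems. Numer. Algorithms **88**, 1757–1786 (2021)
2. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. Elsevier (2001)
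3. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
4. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
5. Dong, Q.-L., Jiang, D., Gibali, A.: A modified subgradient extragradient method for solving the variational inequality problem. Numer. Algorithms **79**, 927–940 (2018)
6. Thong, D.V., Hieu, D.V.: A strong convergence of modified subgradient extragradient method for solving bilevel pseudomonotone variational inequality problems. Optimization **69**, 1313–1334 (2020)
7. Tan, B., Cho, S.Y.: Two projection-based methods for bilevel pseudomonotone variational inequalities involving non-Lipschitz operators. Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. **116**, 64 (2022)
8. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
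9. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
10. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii–Mann iterations. Set-Valued Var. Anal. **32**, 10 (2024)
11. Dong, Q.-L., Cho, Y.J., Zhong, L.L., Rassias, T.M.: Inertial projection and contraction algorithms for variational inequalities. J. Global Optim. **70**, 687–704 (2018)
12. Maingé, P.-E.: Regularized and inertial algorithms for common fixed points of nonlinear operators. J. Math. Anal. Appl. **344**, 876–887 (2008)
13. Shehu, Y., Li, X.-H., Dong, Q.-L.: An efficient projection-type method for monotone variational inequalities in Hilbert spaces. Numer. Algorithms **84**, 365–388 (2020)
14. Marques Alves, M., Chen, K., Fukuda, E.H.: An inertial iteratively regularized extragradient method for bilevel variational inequality problems. arXiv:2507.16640
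15. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
16. Cottle, R.W., Yao, J.C.: Pseudo-monotone complementarity problems in Hilbert space. J. Optim. Theory Appl. **75**, 281–295 (1992)
17. Gafni, E.M., Bertsekas, D.P.: Two-metric projection methods for constrained optimization. SIAM J. Control Optim. **22**, 936–964 (1984)
18. Xu, H.-K.: Iterative algorithms for nonlinear operators. J. London Math. Soc. **66**, 240–256 (2002)
19. Vuong, P.T.: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J. Optim. Theory Appl. **176**, 399–409 (2018)
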